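\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\I}{\mathbf 1}
\newcommand{\Pc}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\Lc}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}

\title{\bf Faster convergence of Sum-of-Hermitian-Squares hierarchies\\ for the Pauli algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
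The known bounds on the error of the Sum-of-Hermitian-Squares hierarchy for $d$-local Hamiltonians on $n$ qubits are proportional to the smallest root of a Krawtchouk polynomial. We show that the hierarchy converges faster. At level $3n/4+d/2+k$ the relative error is $O\bigl(\frac nk\exp(-\frac{16}{3}k^{3/2}/\sqrt n)\bigr)$, whereas the exponent given by the Krawtchouk root has order $k^2/n$. For Hamiltonians with an inverse-polynomial spectral gap, the hierarchy is exact at level $3n/4+d+O(\sqrt{n\log n})$. Below level $3n/4$ we square the known rate and make its dependence on $d$ quadratic instead of exponential. For every $d\ge4$, this last bound is optimal up to logarithmic factors near $3n/4$.
\end{abstract}

\section{Introduction}

Let $H$ be a Hamiltonian on $n$ qubits, with extreme eigenvalues $H_{\min}$ and $H_{\max}$. Trial states bound the ground state energy $H_{\min}$ from above. A standard source of lower bounds is the \emph{sum-of-Hermitian-squares} (SOHS) hierarchy \cite{HM,PNA}. Let $\V_r$ be the span of the Pauli strings of weight at most $r$, and let $\Sigma_r$ be the cone of all sums $\sum_iA_i^\dagger A_i$ with $A_i\in\V_r$. Level $r$ of the hierarchy is the semidefinite program
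\[
H_r=\sup\{\lambda\in\mathbb R: H-\lambda\I\in\Sigma_r\}.
\]
These numbers increase with $r$, and $H_n=H_{\min}$.

Almasi, Bug\'ar, Rouz\'e and Brown \cite{ABRB} proved a rate of convergence. Let $\zeta_{n,r}$ be the smallest root of the $4$-ary Krawtchouk polynomial of degree $r$. Their theorem states that, for $H\in\V_d$,
\begin{equation}\label{eq:old}
H_{\min}-H_r\le 2\gamma_d\,d(d+1)\,\|H\|\,\frac{\zeta_{n,r+1}}n
\qquad\text{if}\quad d(d+1)\frac{\zeta_{n,r+1}}n\le\frac12,
\end{equation}
where $\gamma_d\le(1+\sqrt2)^d$. Klep, Leijenhorst and Magron \cite{KLM} independently obtained the rate $\zeta_{n,r+1}/n$ for Hamiltonians with terms of even weight, under a weaker condition on $r$. To our knowledge these are the best bounds for general local Hamiltonians. Both papers adapt the polynomial kernel method of Fang and Fawzi \cite{FF}, as applied to discrete cubes by Slot and Laurent \cite{SL}.

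In commutative problems the kernel method can miss the true rate. On the binary cube, the hierarchy is exact from level $(n+d-1)/2$ onwards \cite{FSP,STKI}. On the sphere and on $[-1,1]^n$, a rate $r^{-4}$ has recently been announced in place of $r^{-2}$ \cite{Opt}. The authors of \cite{ABRB} ask whether \eqref{eq:old} is tight, and whether the Pauli hierarchy becomes exact near level $3n/4$. We answer the first question in the negative, and the second in the affirmative for gapped Hamiltonians.

\subsection{Results}

We measure errors against the spread $\spr(H)=H_{\max}-H_{\min}\le2\|H\|$. Let
\[
p_r=4^{-n}\sum_{j=0}^r3^j\binom nj
\]
be the proportion of Pauli strings that have weight at most $r$.

\begin{theorem}\label{thm:main}
Let $1\le d\le r\le n$, and let $H\in\V_d$ be Hermitian.
\begin{enumerate}
\item[(i)] If $k=r-3n/4-d/2$ is positive, then
\[
H_{\min}-H_r\le 41\,\frac nk\,\exp\Bigl(-\frac{16}{3}\,\frac{k^{3/2}}{\sqrt n}\Bigr)\spr(H).
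\]
\item[(ii)] With no further assumption,
\[
H_{\min}-H_r\le\sinh^2\Bigl(\frac{\arcosh(p_r^{-1/2})}{2\lfloor r/d\rfloor}\Bigr)\spr(H).
\]
\end{enumerate}
\end{theorem}

To compare this with \eqref{eq:old}, fix $d$, let $n\to\infty$, and put
\[
D(t)=t\log\frac{4t}3+(1-t)\log\bigl(4(1-t)\bigr),\qquad
\varphi(t)=\frac{3-2t-2\sqrt{3t(1-t)}}4 .
\]

\emph{Above $3n/4$.} One has $\zeta_{n,r+1}\ge1-p_r$ (Remark~\ref{rem:root}). The relative error allowed by \eqref{eq:old} is therefore $\Omega(1/n)$ as long as $k=O(\sqrt n)$. By part (i), the error is smaller than every power of $1/n$ as soon as $k\gg n^{1/3}\log^{2/3}n$, and at $k=\sqrt n$ it is $\exp(-\Omega(n^{1/4}))$. At level $(3/4+\eta)n$, the bound \eqref{eq:old} decays exponentially in $n$ at a rate of at most $D(3/4+\eta)\le\frac{16}3\eta^2$. Part (i) gives the rate $\frac{16}3\eta^{3/2}$. The ratio of the two rates is at least $2$, and it is unbounded as $\eta\to0$.

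\emph{Below $3n/4$.} Let $r/n\to t\in(0,3/4)$. The bound \eqref{eq:old} becomes $2\gamma_d\,d(d+1)\varphi(t)\|H\|$ \cite{ABRB}. Since $p_r=e^{-nD(t)+o(n)}$, part (ii) gives
\begin{equation}\label{eq:limit}
\limsup\frac{H_{\min}-H_r}{\spr(H)}\le\sinh^2\frac{d\,D(t)}{4t}.
\end{equation}
For $t=3/4-\eta$ and $\eta\to0$, we have $\varphi(t)\sim\frac43\eta^2$ and $D(t)/(4t)\sim\frac89\eta^2$. Throughout the range $d(d+1)\varphi(t)\le1/2$ covered by \eqref{eq:old}, the right side of \eqref{eq:limit} is thus $O(d^2\varphi(t)^2)$, with an absolute constant.

A spectral gap leads to finite convergence. The ground space may be degenerate.

\begin{theorem}\label{thm:gap}
Let $H\in\V_d$ be Hermitian and let $0<g\le1$. Suppose that every eigenvalue of $H$ different from $H_{\min}$ is at least $H_{\min}+g\spr(H)$. Then $H_r=H_{\min}$ whenever
\[
r\ge\frac{3n}4+d+\frac12\sqrt{n\log(4/g)}.
\]
\end{theorem}

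Our last result shows that the powers of $d$ and $\varphi(t)$ above cannot be improved. Its proof also shows that the coefficient $3/4$ in Theorem~\ref{thm:gap} is optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $0<\eta\le1/2$. For all large $n$ there is a non-scalar Hermitian $H\in\V_d$ such that, for $r=\lfloor(3/4-\eta)n\rfloor$,
\[
H_{\min}-H_r\ge\sinh^2\Bigl(\frac{c\,d\,\eta^2}{\log^{3/2}(1/\eta)}\Bigr)\spr(H).
\]
\end{theorem}

\subsection{Outline of the proof technique}

The proofs in \cite{ABRB,KLM} look for a linear map, close to the identity, that sends every positive operator into $\Sigma_r$. For Theorem~\ref{thm:main}(i) we argue on the dual side. A dual solution is a Hermitian operator that need not be positive. We express its negative part through its positive part by means of a contraction. The defect of this relation vanishes on a Hamming ball of Pauli strings, and the center of the ball can be moved at will.

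On the binary cube, the complement of a ball of radius larger than $n/2$ is disjoint from its antipodal image. An alphabet of four letters has no antipodal map. We replace it by a signed noise operator with parameter close to $-1$, whose compression to the complement of a ball of radius $3n/4+k$ has norm at most $\exp(-\frac83k^{3/2}/\sqrt n)$. Pairing the defects through this operator shows that the positive part of the dual solution outweighs the negative part.

For part (ii), we show that a square of norm at most one is bounded by $1/p_r$ within $\Sigma_r$, and apply this to a Chebyshev polynomial of $H$. Chebyshev polynomials are used in a related way in the study of area laws \cite{AKLV} and of SOS certificates on the cube \cite{KPW}. The Hamiltonians of Theorem~\ref{thm:lower} encode a closest vector problem in the Bell basis. That proof is given in Appendix~\ref{app:lower}.

\section{Preliminaries}

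\subsection{Notations}

Logarithms are natural. We write $\Pc_n$ for the set of the $4^n$ Pauli strings, and $\Pc_{n,\le r}$ for those of weight at most $r$. The Hamming distance $\dist(P,Q)$ is the weight of $PQ$, with the phase ignored. Note that $\V_r^\dagger=\V_r$ and $\V_r\V_s\subseteq\V_{r+s}$. The number $p_r$ is the distribution function of a binomial variable with parameters $n$ and $3/4$. In particular, $p_r\ge1/2$ for integers $r\ge3n/4$ \cite{KB}.

Let $\Lc$ be the Hilbert space of all $n$-qubit operators, with inner product $\langle X,Y\rangle=2^{-n}\tr(X^\dagger Y)$ and orthonormal basis $\Pc_n$. Let $\Pi_r$ be the orthogonal projection of $\Lc$ onto $\V_r$. An $n$-qubit operator acts on $\Lc$ by left multiplication, and we use the same symbol for this action. Right multiplication by $Q\in\Pc_n$ is denoted by $U_Q$. It is a self-adjoint unitary that commutes with all left multiplications. For operators on $\Lc$, we write $\Tr$ for the trace and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

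\subsection{The dual cone}

Call a Hermitian $n$-qubit operator $R$ \emph{$r$-positive} if $\langle X,RX\rangle\ge0$ for all $X\in\V_r$. The cone $\Sigma_r$ is closed, because the trace of a sum of squares is $2^n$ times the trace of its Gram matrix in the Pauli basis. Hence, for Hermitian $\Delta$,
\begin{equation}\label{eq:dual}
\Delta\in\Sigma_r\quad\Longleftrightarrow\quad \tr(R\Delta)\ge0\ \text{ for every $r$-positive }R.
\end{equation}
We will use the following case of Douglas' factorization lemma \cite{Douglas}.

\begin{lemma}\label{lem:douglas}
If $A^\dagger A-B^\dagger B$ is $r$-positive, then there is a contraction $C$ on $\Lc$ with $(B-CA)\Pi_r=0$.
\end{lemma}

\begin{proof}
For $X\in\V_r$, the norm of $BX$ in $\Lc$ is at most that of $AX$. So $AX\mapsto BX$ is a well-defined contraction on $A\V_r$. Extend it by zero on the orthogonal complement.
\end{proof}

\section{Construction of the kernels}

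\subsection{A substitute for the antipodal map}

For $0<z<1$, define a matrix indexed by $\Pc_n$ by
\[
G_z=g_z^{\otimes n},\qquad g_z=\frac{1+z}4J_4-zI_4,
\]
where $J_4$ is the $4\times4$ all-ones matrix. The eigenvalues of $g_z$ are $1,-z,-z,-z$. The rows of $G_z$ therefore sum to one, and its eigenvalues are powers of $-z$, so that $G_z\succeq-zI$.

For $P\in\Pc_n$, let $Z_{P,j}$ be the coordinate projection of $\ell^2(\Pc_n)$ onto $\{Q:\dist(P,Q)>j\}$. By symmetry,
\[
\tau(z)=\|Z_{P,r}\,G_z\,Z_{P,r-d}\|
\]
does not depend on $P$. The next proposition is the main step of the proof.

\begin{prop}\label{prop:cond}
Let $d\le r$, and let $\Delta\in\V_d$ be positive definite with condition number $\kappa=\|\Delta\|\|\Delta^{-1}\|$. If $\tau(z)\sqrt\kappa\le(1-z)/2$ for some $0<z<1$, then $\Delta\in\Sigma_r$.
\end{prop}

\begin{proof}
Let $R$ be $r$-positive. Splitting into positive and negative parts, write
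\[
\Delta^{1/2}R\Delta^{1/2}=a^2-b^2,\qquad a,b\succeq0,\qquad ab=0.
\]
Put $\alpha=\|a\|_2^2$ and $\beta=\|b\|_2^2$. Then $\alpha-\beta=2^n\tr(R\Delta)$, so by \eqref{eq:dual} it suffices to show that $\beta\le\alpha$.

Lemma~\ref{lem:douglas} gives a contraction $C$ with $(b-Ca)\Delta^{-1/2}\Pi_r=0$. For $Q\in\Pc_n$ define
\[
C_Q=U_QCU_Q,\qquad F_Q=U_Q(b-Ca)U_Q=b-C_Qa.
\]
For a basis vector $P\in\Pc_n$ of $\Lc$, we have
\begin{equation}\label{eq:vanish}
\begin{aligned}
F_Q\Delta^{-1/2}P&=U_Q(b-Ca)\Delta^{-1/2}(PQ)=0&&\text{if }\dist(P,Q)\le r,\\
F_Q\Delta^{1/2}P&=U_Q(b-Ca)\Delta^{-1/2}(\Delta PQ)=0&&\text{if }\dist(P,Q)\le r-d.
\end{aligned}
\end{equation}
The second line is the only place where $\Delta\in\V_d$ is used. We now bound the real number
\[
\Theta=4^{-n}\sum_{Q,Q'}G_z(Q,Q')\Tr(F_Q^\dagger F_{Q'})
\]
from below and from above.

Since $ab=ba=0$, cyclicity of the trace removes the cross terms:
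\[
\Tr(F_Q^\dagger F_{Q'})=\beta+\Tr\bigl((C_Qa)^\dagger C_{Q'}a\bigr).
\]
The last term defines a Gram matrix whose diagonal entries are at most $\alpha$. In particular, $\|F_Q\|_2^2\le\alpha+\beta$. The rows of $G_z$ sum to one and $G_z\succeq-zI$, so
\begin{equation}\label{eq:below}
\Theta\ge\beta-z\alpha.
\end{equation}

Cyclicity also gives
\[
\Tr(F_Q^\dagger F_{Q'})=\sum_{P\in\Pc_n}\bigl\langle F_Q\Delta^{-1/2}P,\ F_{Q'}\Delta^{1/2}P\bigr\rangle .
\]
Fix $P$. By \eqref{eq:vanish}, we may replace $G_z$ by $Z_{P,r}G_zZ_{P,r-d}$ in the contribution of $P$ to $\Theta$. This matrix has norm $\tau(z)$, also when it acts on $\Lc$-valued functions. Applying the Cauchy--Schwarz inequality to the sum over $P$, we find
\[
\Theta\le\tau(z)\Bigl(4^{-n}\sum_Q\|F_Q\Delta^{-1/2}\|_2^2\Bigr)^{1/2}\Bigl(4^{-n}\sum_Q\|F_Q\Delta^{1/2}\|_2^2\Bigr)^{1/2}
\le\tau(z)\sqrt\kappa\,(\alpha+\beta).
\]
Together with \eqref{eq:below} and the hypothesis, this yields $\beta-z\alpha\le\frac{1-z}2(\alpha+\beta)$, which is equivalent to $\beta\le\alpha$.
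\end{proof}

It remains to choose $z$.

\begin{lemma}\label{lem:tau}
Let $k=r-3n/4-d/2$, let $u>0$, and set $s=e^u$ and $z=\frac{3s+5}{5s+3}$. Then
\[
\tau(z)\le\exp\bigl(nu^3/48-ku\bigr).
\]
\end{lemma}

\begin{proof}
Take $P=\I$ and let $S=\operatorname{diag}(1,s,s,s)$. The diagonal entry of $S^{\otimes n}$ at $Q$ is $s^{\dist(\I,Q)}$, so $\|Z_{\I,j}(S^{-1/2})^{\otimes n}\|\le s^{-j/2}$. It follows that
\[
\tau(z)\le s^{-r+d/2}\|M\|^n,\qquad M=S^{1/2}g_zS^{1/2}=\frac{1+z}4vv^\top-zS,\qquad v=(1,\sqrt s,\sqrt s,\sqrt s)^\top.
\]
Clearly $M\succeq-zsI_4$. The inequality $M\preceq zsI_4$ is equivalent to
\[
\frac{1+z}4\,v^\top(zsI_4+zS)^{-1}v=\frac{1+z}{4z}\Bigl(\frac1{s+1}+\frac32\Bigr)\le1,
\]
and our choice of $z$ gives equality. Thus $\|M\|\le zs$, and $\tau(z)\le(zs^{1/4})^ns^{-k}$. As a function of $u$, the quantity $\log(zs^{1/4})$ vanishes at $0$ and has derivative
\[
\frac14-\frac8{17+15\cosh u}=\frac{15(\cosh u-1)}{4(17+15\cosh u)}\le\frac14\tanh^2\frac u2\le\frac{u^2}{16}.
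\]
It is therefore at most $u^3/48$.
\end{proof}

The exponent $3/2$ in Theorem~\ref{thm:main} comes from the absence of a term of order $u^2$ in this estimate.

\begin{remark}
On the binary cube, the analogue of $G_1$ is the antipodal permutation. There $\tau(1)=0$ precisely when $r\ge(n+d-1)/2$. This is the exactness threshold obtained in \cite{FSP,STKI} from chordal graphs, so Proposition~\ref{prop:cond} can be read as an approximate version of that result for four letters.
\end{remark}

\subsection{An upper bound for squares}

Our second kernel is the square of the Christoffel--Darboux kernel. It belongs to the family of kernels that were shown in \cite{ABRB} to send positive operators into $\Sigma_r$. We do not invert it, and keep only its term at the identity.

\begin{lemma}\label{lem:square}
For every $A\in\V_r$ we have $\|A\|^2\I-p_rA^\dagger A\in\Sigma_r$.
\end{lemma}

\begin{proof}
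Define signs by $QPQ=\chi(P,Q)P$, and let $c_Q=4^{-n}\sum_{P\in\Pc_{n,\le r}}\chi(P,Q)$. Orthogonality of characters gives
\[
\Pi_r(X)=\sum_Qc_Q\,QXQ,\qquad c_{\I}=p_r,\qquad\sum_Qc_Q^2=p_r.
\]
Since $4^{-n}\sum_PPQQ'P=\delta_{Q,Q'}\I$, every operator $Y$ satisfies
\[
\sum_Qc_Q^2\,QY^\dagger YQ=4^{-n}\sum_{P\in\Pc_n}\Pi_r(PY)^\dagger\,\Pi_r(PY)\in\Sigma_r.
\]
Take $Y^\dagger Y=\|A\|^2\I-A^\dagger A$, and add $\sum_{Q\ne\I}c_Q^2(QAQ)^\dagger(QAQ)\in\Sigma_r$. The result is $p_r\|A\|^2\I-p_r^2A^\dagger A$.
\end{proof}

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, so that $T_\ell(\cosh x)=\cosh\ell x$.

\begin{lemma}\label{lem:cheb}
Let $H\in\V_d$ be Hermitian, let $1\le\ell\le r/d$, and let $\lambda\ge1$. If $T_\ell(\lambda)^2\I-T_\ell(H)^2\in\Sigma_r$, then $H+\lambda\I\in\Sigma_r$.
\end{lemma}

\begin{proof}
Let $f=T_\ell^2$, and let $x_1>-1$ be its smallest root. On $(-\infty,x_1]$ the function $f$ is convex and decreasing, so it lies above its tangent at $-\lambda$. This tangent has negative slope and is nonpositive at $x_1$. Hence it lies below $f$ on the whole real line. The polynomial
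\[
f(x)-f(\lambda)+|f'(-\lambda)|\,(x+\lambda)
\]
is thus nonnegative, and so it is a sum of squares of polynomials of degree at most $\ell$. Substitute $x=H$ and add $f(\lambda)\I-f(H)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gap}}

Both theorems are trivial for scalar $H$, so we assume that $\spr(H)>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with (ii). After shifting and scaling, $H_{\min}=-1$ and $H_{\max}=1$. Let $\ell=\lfloor r/d\rfloor$ and $\lambda=\cosh(\ell^{-1}\arcosh p_r^{-1/2})$, so that $T_\ell(\lambda)^2=1/p_r$. The operator $T_\ell(H)$ lies in $\V_r$ and has norm one. Lemmas~\ref{lem:square} and~\ref{lem:cheb} give $H_{\min}-H_r\le\lambda-1$. This is (ii), since $\cosh x-1=2\sinh^2(x/2)$.

For (i), apply Lemma~\ref{lem:tau} with $u=4\sqrt{k/n}$. As $k\le n/4$, we obtain
\[
\tau(z)\le\exp\Bigl(-\frac83\frac{k^{3/2}}{\sqrt n}\Bigr),\qquad
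\frac2{1-z}=5+\frac8{e^u-1}\le5+2\sqrt{\frac nk}\le\frac92\sqrt{\frac nk}.
\]
Let $\sigma=\frac{81}4\frac nk\exp(-\frac{16}3k^{3/2}/\sqrt n)$. By Proposition~\ref{prop:cond}, every positive definite element of $\V_d$ with condition number at most $1/\sigma$ belongs to $\Sigma_r$.

If $\sigma\le1/2$, this applies to $H-H_{\min}\I+2\sigma\spr(H)\I$, whose condition number is $(1+2\sigma)/(2\sigma)$. Hence $H_{\min}-H_r\le2\sigma\spr(H)$. If $\sigma>1/2$, the same inequality follows from (ii), which for $p_r\ge1/2$ bounds the error by $\frac{\sqrt2-1}2\spr(H)$.
\end{proof}

\begin{remark}\label{rem:root}
We justify the inequality $\zeta_{n,r+1}\ge1-p_r$ used in the introduction. Let $X$ be binomial with parameters $n$ and $3/4$. The root $\zeta_{n,r+1}$ is the minimum of $\E[Xq(X)^2]$ over polynomials $q$ of degree at most $r$ with $\E[q(X)^2]=1$; see \cite{SL}. The Cauchy--Schwarz inequality in the Krawtchouk basis gives $q(0)^2\le4^np_r$. Hence $\E[Xq(X)^2]\ge1-4^{-n}q(0)^2\ge1-p_r$.
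\end{remark}

For Theorem~\ref{thm:gap} we need an estimate that does not involve locality. Bounds of a similar kind, for matrices with positive semidefinite principal submatrices, appear in \cite{BDMS}.

\begin{lemma}\label{lem:neg}
The positive and negative parts of an $r$-positive operator $R$ satisfy
\[
\tr R_-\le\Bigl(\frac{1-p_r}{p_r}\Bigr)^2\tr R_+ .
\]
\end{lemma}

\begin{proof}
Let $a=R_+^{1/2}$, $b=R_-^{1/2}$ and $\Pi_r^\perp=I-\Pi_r$. Lemma~\ref{lem:douglas} gives $b\Pi_r=Ca\Pi_r$. Since $ab=0$, it follows that $b\Pi_rb=-Ca\Pi_r^\perp b$. A left multiplication $Y$ has constant diagonal in the Pauli basis, so $\Tr(Y\Pi_r)=p_r\Tr Y$. Taking traces, we get
\[
p_r\|b\|_2^2\le\|a\Pi_r^\perp\|_2\,\|\Pi_r^\perp b\|_2=(1-p_r)\|a\|_2\|b\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $r\le n$. The spectrum of $\Delta=(H-H_{\min}\I)/\spr(H)$ lies in $\{0\}\cup[g,1]$. Let $X$ be the inverse of $\Delta$ on its range and the identity on its kernel. Then $\Delta=\Delta X\Delta$ and $\I\preceq X\preceq g^{-1}\I$.

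If $R$ is $r$-positive, then $R'=\Delta R\Delta$ is $(r-d)$-positive. Hoeffding's inequality gives $1-p_{r-d}\le\sqrt g/2$, so $\tr R'_-\le g\tr R'_+$ by Lemma~\ref{lem:neg}. Therefore
\[
\tr(R\Delta)=\tr(R'X)\ge\tr R'_+-g^{-1}\tr R'_-\ge0,
\]
and $\Delta\in\Sigma_r$ by \eqref{eq:dual}.
\end{proof}

\section{Conclusion and future work}

For each fixed $d\ge4$, the worst-case relative error of the Pauli hierarchy has a threshold at level $3n/4$. At level $(3/4-\eta)n$, for small $\eta$, it has order $d^2\eta^4$ up to logarithms. It is $O(d^2/n^2)$ at the threshold, and it is superpolynomially small only $n^{1/3+o(1)}$ levels later.

Several questions remain. We have no matching lower bound above the threshold, and we do not know whether the exponent $3/2$ in Theorem~\ref{thm:main}(i) is optimal. Below the threshold, our upper and lower bounds differ by a factor $\log^3(1/\eta)$. Finally, Theorem~\ref{thm:lower} does not cover $d=2$ or $d=3$.

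\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first treat $d=4$ and $n=2m$. The parameter $\eta$ is fixed and $n$ is large. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Write $e(t)=e^{2\pi it}$ and $\T=\mathbb R/\Z$, and let $|\cdot|$ be the Euclidean norm. For $\phi\in\T^N$, let $\|\phi\|$ be $N^{-1/2}$ times the Euclidean distance from $\phi$ to $\Z^N$, and put $B(t)=\{\phi:\|\phi\|\le t\}$. Then $\vol B(\lambda t)\le\lambda^N\vol B(t)$ for $\lambda\ge1$, and $\vol B(t)\ge(2t)^N$ for $t\le1/2$.

\subsection{The Hamiltonians}

We start from a lattice built on an expander code \cite{SS}.

\begin{lemma}\label{lem:lattice}
Let $\rho_0=2^{-14}$. There is an absolute constant $L\ge1$ such that, for every large even $N$, there are vectors $b_1,\dots,b_{3N/2}\in\Z^N$ of length at most $16$ with the following properties.
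\begin{enumerate}
\item[(a)] They generate a lattice $\Lambda\supseteq2\Z^N$, and some coset $Y$ of $\Lambda$ in $\Z^N$ satisfies $|y|^2\ge N/10$ for all $y\in Y$.
\item[(b)] Put $v(\phi)=N^{-1/2}(e(b_l\cdot\phi))_l$ and $\delta(\phi)=|v(\phi)-v(0)|$. Then $\delta(\phi)\le L\|\phi\|$ for all $\phi$, and $\|\phi\|\le L\delta(\phi)$ for $\phi\in B(4\rho_0)$.
\end{enumerate}
\end{lemma}

Note that $\delta(\phi-\phi')=|v(\phi)-v(\phi')|$ is a pseudometric on $\T^N$.

\begin{proof}
Take a random bipartite multigraph with $N$ left vertices of degree $8$ and $N/2$ right vertices of degree $16$. Expose the edges leaving a set of $\ell\le2^{-20}N$ left vertices one at a time. Each edge repeats an earlier neighbor with probability at most $16\ell/N$. Hence some set of size $\ell$ has at most $6\ell$ neighbors with probability at most $\binom N\ell2^{8\ell}(16\ell/N)^{2\ell}\le(e/16)^\ell$. These probabilities sum to less than one. So we may fix a graph in which, for every such set, at least $4\ell$ right vertices are joined to the set by exactly one edge.

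Let the $b_l$ be the $N$ doubled coordinate vectors together with the $N/2$ rows of the biadjacency matrix. Then
\begin{equation}\label{eq:frame}
\sum_l(b_l\cdot u)^2\le132\,|u|^2\qquad(u\in\mathbb R^N),
\end{equation}
which gives the first half of (b).

For the second half, write $\phi=z/2+u$ with $z\in\{0,1\}^N$ and $u\in[-\frac14,\frac14]^N$. The doubled coordinate vectors give $\delta(\phi)\ge8\|u\|$. If $\phi\in B(4\rho_0)$, then $z$ has at most $16N\|\phi\|^2\le2^{-20}N$ nonzero entries, and expansion gives $\delta(z/2)\ge8\|z/2\|$. Since $\delta(z/2)\le\delta(\phi)+C\|u\|$, we obtain $\|\phi\|\le C\delta(\phi)$.

Finally, the binary code $\Lambda/2\Z^N$ has at most $2^{N/2}$ words, and a Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Some word is therefore at distance more than $N/10$ from the code. Its coset satisfies (a).
\end{proof}

Fix the absolute constants
\[
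\beta=2^{-15},\qquad\theta=\frac{\beta\rho_0^2}{16L^2},\qquad\rho_1=\frac{\rho_0}{32L^2},\qquad\rho_2=\frac{\theta\rho_1}{12L}.
\]
Call points of $\T^N$ \emph{separated} if their pairwise $\delta$-distances exceed $\rho_2$. Let $j=\lceil C_1\log(1/\eta)\rceil$ and $J=\lceil C_1\eta^{-2}\rceil$, and let $N$ be the largest even integer not exceeding $c_1\eta^2m/j$. Here $C_1$ is a large absolute constant. The small absolute constant $c_1$ is chosen last, and the constants $C$ do not depend on it.

The next lemma is a list decoding statement. Its proof follows the method of Wootters \cite{Woo}.

\begin{lemma}\label{lem:list}
There are vectors $a_{i,\xi}\in\Lambda$, for $1\le i\le m$ and $\xi\in\mathbb F_2^2$, such that:
\begin{enumerate}
\item[(a)] for all $x\in(\mathbb F_2^2)^m$, the vector $s(x)=\sum_ia_{i,x_i}$ has length at most $S=Cm\sqrt{j/N}$;
\item[(b)] for all separated points $\phi_1,\dots,\phi_J$,
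\[
\sum_{i}\sum_{\xi\ne\xi'}\Bigl|\frac1J\sum_{t=1}^Je\bigl((a_{i,\xi}-a_{i,\xi'})\cdot\phi_t\bigr)\Bigr|<\eta m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $a_{i,\xi}$ be independent copies of a sum $a$ of $j$ independent steps. Each step is $0$ with probability $1/2$, and otherwise it is a uniformly random $\pm b_l$. Then $\E a=0$ and $\E|a|^2\le Cj$. By \eqref{eq:frame}, $\E(a\cdot u)^2\le Cj|u|^2/N$. Moreover,
\begin{equation}\label{eq:char}
0\le\E\,e(a\cdot\phi)=\bigl(1-\delta(\phi)^2/6\bigr)^j\le e^{-j\delta(\phi)^2/6}.
\end{equation}

We use the symmetrization and contraction inequalities \cite[Chapters 4 and 6]{LT}. For independent $g_i$, independent random signs $\epsilon_i$, a class of real functions $f$, and a $1$-Lipschitz function $\Psi$, they state that
\begin{equation}\label{eq:contr}
\E\sup_f\sum_i\bigl(\Psi(f(g_i))-\E\Psi(f(g_i))\bigr)\le2\,\E\sup_f\sum_i\epsilon_i\Psi(f(g_i))\le2\,\E\sup_f\sum_i\epsilon_if(g_i).
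\end{equation}
We have $\max_x|s(x)|\le\sup_{|u|\le1}\sum_{i,\xi}|a_{i,\xi}\cdot u|$. By \eqref{eq:contr}, the expectation of this supremum is at most $Cm\sqrt{j/N}+C\sqrt{mj}\le Cm\sqrt{j/N}$.

For (b), fix $\xi\ne\xi'$ and put $g_i=a_{i,\xi}-a_{i,\xi'}$. Let $f$ range over the real and imaginary parts of the functions $g\mapsto J^{-1}\sum_te(g\cdot\phi_t)$, with arbitrary points $\phi_t$. Apply \eqref{eq:contr} with $\Psi=|\cdot|$. The supremum on the right is attained when all the $\phi_t$ coincide. A second contraction removes the cosine or sine, and we get
\[
\E\sup_f\sum_i\bigl(|f(g_i)|-\E|f(g_i)|\bigr)\le C\,\E\sup_{\phi\in[-1/2,1/2]^N}\sum_i\epsilon_i\,g_i\cdot\phi\le C\sqrt{Nmj}\le C\sqrt{c_1}\,\eta m.
\]
The supremum on the left is nonnegative, as the choice $\phi_t=0$ shows. For separated points, \eqref{eq:char} gives $\E f(g_i)^2\le1/J+e^{-j\rho_2^2/3}$. By Markov's inequality, some realization satisfies (a) and bounds the sum in (b), for all separated points, by
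\[
24m\bigl(1/J+e^{-j\rho_2^2/3}\bigr)^{1/2}+C\sqrt{c_1}\,\eta m .
\]
This is less than $\eta m$ when $C_1$ is large and $c_1$ is small.
\end{proof}

Label the Pauli strings on $m$ qubits as $\sigma_x$, with $x\in(\mathbb F_2^2)^m$, so that $\sigma_x\sigma_{x'}$ is proportional to $\sigma_{x+x'}$. Let $|\Phi\rangle$ be the state of $m$ EPR pairs. The vectors $|x\rangle=(\I\otimes\sigma_x)|\Phi\rangle$ form the Bell basis, and we identify a function of $x$ with the corresponding diagonal operator. For $y\in Y$ define
\[
H^y(x)=|s(x)+y|^2 .
\]
Each term of $H^y$ involves at most two pairs of qubits, so $H^y\in\V_4$. Lemma~\ref{lem:lattice}(a) gives $H^y_{\min}\ge N/10$. We will show that $H^y-\frac N{20}\I\notin\Sigma_r$ for some $y$.

\subsection{An almost positive weight}

Define
\[
W_0(\phi)=e^{-\beta N\delta(\phi)^2},\qquad W=W_0\,1_{B(\rho_0)},\qquad V=\vol B(\rho_1),\qquad\varepsilon=Ve^{-\theta N/2}.
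\]
In the next proof, expansion turns closeness into an equivalence relation. This device comes from the lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}.

\begin{lemma}\label{lem:gauss}
Let $\Omega_0\subseteq\T^N$ be a closed set that does not contain $J$ separated points, and let $\Omega_1=\Omega_0+B(\rho_1+\rho_2)$. The operator on $L^2(\Omega_1)$ with kernel $W(\phi-\phi')$ is bounded below by $-\varepsilon$.
\end{lemma}

\begin{proof}
A maximal separated subset shows that $\Omega_0$ is covered by fewer than $J$ balls of $\delta$-radius $\rho_2$, with centers $\phi_t$. Let $E$ be the real span of the vectors $v(\phi_t)$. Split $v=v_\parallel+v_\perp$ along $E$ and its real orthogonal complement. On $\Omega_1$ we have $|v_\perp|\le\rho_2+L(\rho_1+\rho_2)\le3L\rho_1$. Let $q\in L^2(E)$ be the positive unit vector proportional to $e^{-2\beta N|\zeta|^2}$. Then
\[
W_0(\phi-\phi')=e^{-\beta N|v_\perp(\phi)-v_\perp(\phi')|^2}\int_Eq\bigl(\zeta-v_\parallel(\phi)\bigr)\,q\bigl(\zeta-v_\parallel(\phi')\bigr)\,d\zeta .
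\]
Let $q_1$ equal $q$ on $|\zeta|\le\rho_0/(4L)$ and vanish elsewhere. Let $W_1(\phi,\phi')$ be the expression above with $q_1$ in place of $q$. We have $\int q^2e^{2\beta N|\zeta|^2}\le2^{J/2}$, so $\int(q-q_1)^2\le2^{J/2}e^{-2\theta N}$. Hence $|W_0-W_1|\le2^{1+J/4}e^{-\theta N}$ everywhere.

Fix $\zeta$. The set of $\phi\in\Omega_1$ with $q_1(\zeta-v_\parallel(\phi))\ne0$ has $\delta$-diameter at most $\rho_0/(2L)+6L\rho_1\le\rho_0/L$. By Lemma~\ref{lem:lattice}(b), two of its points with $\|\phi-\phi'\|\le2\rho_0$ satisfy $\|\phi-\phi'\|\le\rho_0$. The latter condition is therefore an equivalence relation on this set, and its indicator is a positive semidefinite kernel there. Taking Schur products and integrating over $\zeta$, we see that $W_1(\phi,\phi')1_{B(\rho_0)}(\phi-\phi')$ is positive semidefinite on $\Omega_1$.

It remains to bound the difference between this kernel and $W$. Fix $\phi$. By Lemma~\ref{lem:lattice}(b), each covering ball meets $\phi+B(2\rho_0)$ in a set of $\|\cdot\|$-diameter at most $2L\rho_2$. Hence $\Omega_1\cap(\phi+B(\rho_0))$ is covered by $J$ translates of $B(\rho_1+3L\rho_2)=B((1+\theta/4)\rho_1)$, and has volume at most $JVe^{\theta N/4}$. By the Schur test, the difference has operator norm at most $2^{1+J/4}JVe^{-3\theta N/4}$. This is at most $\varepsilon$ for large $N$.
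\end{proof}

Fix a smooth even probability density $\varkappa$ supported in $[-\rho_2,\rho_2]$. Define
\[
\psi=1_{B(\rho_1)}*\varkappa^{\otimes N},\qquad K=\psi*\psi*W+\varepsilon\,\psi*\psi,\qquad
\mu(w)=\widehat K(w)=\int K(\phi)e(w\cdot\phi)\,d\phi\quad(w\in\Z^N).
\]
The weight $\mu$ is real. Since $|\widehat\psi(w)|\le\prod_{l}|\widehat\varkappa(w_l)|$, we have
\begin{equation}\label{eq:decay}
|\mu(w)|\le2\widehat\psi(w)^2,\qquad\sum_{w}|w|^2|\widehat\psi(w)|\le\Bigl(\sum_{t\in\Z}(1+t^2)|\widehat\varkappa(t)|\Bigr)^N\le C^N.
\end{equation}

\begin{lemma}\label{lem:energy}
We have $\sum_{w\in Y}\mu(w)\bigl(|w|^2-N/20\bigr)\le-C^{-N}$.
\end{lemma}

\begin{proof}
Let $\mathcal D=-\nabla^2/(4\pi^2)-N/20$. The summands are Fourier coefficients of the smooth function $\mathcal DK$, which is supported in $B(2\rho_0)$. The annihilator of $\Lambda$ is $\{\phi:\delta(\phi)=0\}$, and it meets this ball only at $0$. By Poisson summation, the sum equals $\mathcal DK(0)/[\Z^N:\Lambda]$. The index is at most $2^N$.

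Since $N\delta(\phi)^2=\sum_l(2-2\cos2\pi b_l\cdot\phi)$, differentiation gives
\[
-\frac{\nabla^2W_0}{4\pi^2}\le2\beta\sum_l|b_l|^2\,W_0\le\frac N{40}W_0 .
\]
The function $\psi*\psi$ is nonnegative, has integral $V^2$, and is supported in $B(4\rho_1)$. We have $W=W_0$ near this ball and $W_0\ge e^{-\theta N/4}$ on it. Young's inequality gives $\int|\nabla\psi|^2\le CNV$. Therefore
\[
\mathcal DK(0)\le-\frac N{40}V^2e^{-\theta N/4}+CNV^2e^{-\theta N/2}.
\]
As $V\ge(2\rho_1)^N$, the claim follows for large $N$.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $F\in\Sigma_r$ be diagonal in the Bell basis, with $r\le(3/4-\eta)n$. For every $y\in Y$ and uniformly random $x$,
\[
\E_x\,\mu(s(x)+y)F(x)\ge-4e^{-\eta^2m/288}\,\E_xF(x).
\]
\end{lemma}

\begin{proof}
\emph{Reduction to functions.} The operator $\bar\sigma_\alpha\otimes\sigma_\alpha$ multiplies $|x\rangle$ by a character $\chi_\alpha(x)$. The operator $\I\otimes\sigma_\gamma$ sends $|x\rangle$ to $|x+\gamma\rangle$, up to a phase. Every Pauli string on $n$ qubits is proportional to a product of these two. Its weight is $|\alpha|+|\alpha+\gamma|$, where $|\cdot|$ counts nonzero letters. So each $A\in\V_r$ has the form $\sum_\gamma(\I\otimes\sigma_\gamma)f_\gamma$, where $f_\gamma$ is a combination of characters $\chi_\alpha$ with $|\alpha|+|\alpha+\gamma|\le r$. Since $\langle x|A^\dagger A|x\rangle=\sum_\gamma|f_\gamma(x)|^2$, it suffices to prove the inequality for $|f|^2$ in place of $F$, where $f=f_\gamma$. We normalize so that $\sum_x|f(x)|^2=1$.

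Let $M_i$ be the sum of the projections of $\mathbb C^4$ onto the characters labeled $0$ and $\gamma_i$, minus $\frac12I_4$. It has zero diagonal, and its entries have modulus at most $1/2$. Let $M_i$ act on the variable $x_i$. The eigenvalue of $\sum_iM_i$ on $\chi_\alpha$ is $3m/2-|\alpha|-|\alpha+\gamma|$. Thus $f$ lies in the spectral subspace where $\sum_iM_i\ge2\eta m$.

\emph{Concentration.} Define the isometry $\iota:\mathbb C^4\to L^2(\T^4)$ by $|\xi\rangle\mapsto e(\omega_\xi)$, and let $\tilde f=\iota^{\otimes m}f\in L^2(\T^{4m})$. The real functions
\[
h_i(\omega)=\sum_{\xi\ne\xi'}M_i(\xi,\xi')\,e(\omega_{i,\xi}-\omega_{i,\xi'})
\]
satisfy $|h_i|\le6$ and $\iota^\dagger h_i\iota=M_i$. For $\lambda=\eta/72$, it follows that
\[
0\preceq\iota^\dagger e^{-\lambda h_i}\iota\preceq(1+36\lambda^2)I_4-\lambda M_i\preceq e^{36\lambda^2}e^{-\lambda M_i}.
\]
Let $h=\sum_ih_i$ and $\Omega=\{\omega:h(\omega)\ge\eta m\}$. Taking tensor products gives $\int e^{-\lambda h}|\tilde f|^2\le e^{36\lambda^2m-2\lambda\eta m}$. By Markov's inequality,
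\begin{equation}\label{eq:conc}
\int_{\Omega^c}|\tilde f|^2\le e^{-\eta^2m/144}.
\end{equation}

\emph{Positivity on $\Omega$.} Let $\T^N$ act on $\T^{4m}$ by $(\omega\oplus\phi)_{i,\xi}=\omega_{i,\xi}+a_{i,\xi}\cdot\phi$. Consider the unitary representation $(\pi_\phi u)(\omega)=e(y\cdot\phi)u(\omega\oplus\phi)$, and write $\pi(K)=\int K(\phi)\pi_\phi\,d\phi$. Then $\|\pi(K)\|\le2$, and
\[
\langle\tilde f,\pi(K)\tilde f\rangle=\sum_x\mu(s(x)+y)|f(x)|^2 .
\]
Put $u=1_\Omega\tilde f$ and $u_\omega(\phi)=(\pi_\phi\pi(\psi)u)(\omega)$. Since $\pi(\psi)$ is self-adjoint and $\pi(K)=\pi(\psi)(\pi(W)+\varepsilon)\pi(\psi)$,
\[
\langle u,\pi(K)u\rangle=\int\Bigl(\iint\overline{u_\omega(\phi)}\,W(\phi-\phi')\,u_\omega(\phi')\,d\phi\,d\phi'+\varepsilon\int|u_\omega(\phi)|^2d\phi\Bigr)d\omega .
\]
The function $u_\omega$ is supported in $\Omega_0+B(\rho_1+\rho_2)$, where $\Omega_0=\{\phi:\omega\oplus\phi\in\Omega\}$. If $\Omega_0$ contained $J$ separated points, the average of $h(\omega\oplus\phi)$ over them would be at least $\eta m$, contradicting Lemma~\ref{lem:list}(b). So Lemma~\ref{lem:gauss} applies for each $\omega$, and $\langle u,\pi(K)u\rangle\ge0$. By \eqref{eq:conc}, replacing $u$ by $\tilde f$ changes this quadratic form by at most $4e^{-\eta^2m/288}$.
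\end{proof}

\subsection{Completion of the proof}

Suppose that $H^y-\frac N{20}\I\in\Sigma_r$ for all $y\in Y$. Define
\[
q_y=\E_x\,\mu(s(x)+y)\bigl(|s(x)+y|^2-N/20\bigr).
\]
Since $s(x)\in\Lambda$, Lemma~\ref{lem:energy} gives $\sum_{y\in Y}q_y\le-C^{-N}$. Let $\mathcal S$ be the range of $s$. Lemma~\ref{lem:pos} and \eqref{eq:decay} give, respectively,
\[
-q_y\le4e^{-\eta^2m/288}\max_{w\in\mathcal S+y}|w|^2,\qquad
-q_y\le2\max_{w\in\mathcal S+y}|w|^2\widehat\psi(w)^2 .
\]
The vectors in $\mathcal S+y$ have length at least one, so their lengths agree up to a factor $1+2S$. The geometric mean of the two bounds therefore gives
\[
-q_y\le3(1+2S)\,e^{-\eta^2m/576}\sum_{w\in\mathcal S+y}|w|^2|\widehat\psi(w)| .
\]
Summing over $y$ and using \eqref{eq:decay}, we obtain $e^{\eta^2m/576}\le(1+2S)\,|\mathcal S|\,C^N$.

Counting integer points in a ball gives $|\mathcal S|\le(CS/\sqrt N)^N$. By the choice of $N$, we have $S/\sqrt N\le C/(c_1\eta^4)$ and $\eta^2m\ge c_1^{-1}N\log(1/\eta)$. Taking $N$th roots, we find for large $N$ that
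\[
\eta^{-1/(576c_1)}\le\frac C{c_1\eta^4}.
\]
If $c_1$ is a small enough absolute constant, this fails for every $\eta\le1/2$.

Hence some $H=H^y$ satisfies $H-\frac N{20}\I\notin\Sigma_r$. This $H$ is not scalar, and $H_r\le N/20\le H_{\min}/2$. Moreover,
\[
\spr(H)\le\bigl(\sqrt{H_{\min}}+2S\bigr)^2\le(2+80S^2/N)H_{\min}.
\]
It follows that
\[
\frac{H_{\min}-H_r}{\spr(H)}\ge\frac{cN}{S^2}\ge\frac{cN^2}{m^2j}\ge\frac{c\,\eta^4}{\log^3(1/\eta)} .
\]
For odd $n$, apply this construction to $n-1$ qubits with $\eta/2$ in place of $\eta$, and add an idle qubit. This does not increase $H_r$, since the partial trace over that qubit maps $\Sigma_r$ into $\Sigma_r$. The theorem is now proved for $4\le d<8$.

For $d\ge8$, shift and scale $H$ so that its extreme eigenvalues are $\pm1$. We have shown that $H_r\le-\cosh t$ with $t=c\eta^2/\log^{3/2}(1/\eta)$. Let $\ell=\lfloor d/8\rfloor$ and $H'=-T_\ell(H)^2\in\V_d$. Then $H'_{\min}=-1$ and $\spr(H')\le1$. By Lemma~\ref{lem:cheb}, $H'+T_\ell(\lambda)^2\I\notin\Sigma_r$ for $1\le\lambda<\cosh t$. Hence $H'_{\min}-H'_r\ge\sinh^2(\ell t)$. In particular $H'$ is not scalar, and the proof is complete. \qed

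\begin{remark}
The Hamiltonian $H^y$ found above has an inverse-polynomial gap. Indeed,
\[
H^y=\tfrac12|y|^2-|s|^2+\tfrac12|2s+y|^2,
\]
and the absolute values of the Pauli coefficients of $|s|^2$ sum to $O_\eta(n^2)$. Since $\I\pm P\in\Sigma_4$ for $P\in\Pc_{n,\le4}$, the condition $H^y-\frac N{20}\I\notin\Sigma_r$ forces $|y|=O_\eta(n)$. The eigenvalues of $H^y$ are then integers of size $O_\eta(n^2)$, so one may take $g=\Omega_\eta(n^{-2})$. Thus the coefficient $3/4$ in Theorem~\ref{thm:gap} cannot be lowered.
\end{remark}

\end{document}
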